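# Beyond the Cubic Law: Optimal Gradient Deviation for Model Predictive Control Training of Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely Model Predictive Control (MPC) training with horizon $h$ can approximate Back-Propagation (BP) in a residual network of depth $T$. For deep linear networks, Ren and Li obtained the asymptotic bound $1-\cos^2\theta_h=O((1-h/T)^3)$ on the angle between the two gradients. We prove this cubic law at finite depth for nonlinear networks and identify its leading term. We then improve it by reweighting the losses inside the same horizon. For smooth networks, including those trained from bounded i.i.d. weights, the exponent $3$ rises to any odd integer. For analytic networks the deviation is $\exp(-\Omega(\log T/\log(2T/h)))$ throughout any fixed number of training steps. It therefore vanishes at every fixed ratio $h/T$, and even for $h=T^{1-o(1)}$. Lower bounds against all horizon-$h$ rules show that these rates are minimax optimal, the last one up to the constant in the exponent.

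## 1 Introduction

Back-Propagation updates a block only after the whole network has been evaluated. The Forward-Forward (FF) algorithm [2] and other local methods remove this dependence, usually at some cost in accuracy. Ren and Li [1] placed both in one MPC framework, in which each block differentiates the loss measured $h$ blocks ahead. Their main theorem concerns linear layers $I+\tilde W(t)/T$ with bounded $\tilde W(t)$, whitened data and quadratic loss. It states that
$$1-\cos^2\theta_h=O\big((1-h/T)^3\big)$$
when first $T\to\infty$ and then $h/T\to1$. They list nonlinear networks and the choice of loss splitting as open directions.

Is the cubic law the price of a limited horizon, or only of the way the horizon is used? We show that it cannot be improved if the weights are merely bounded. However, a smooth network trained from i.i.d. weights has an average behavior that varies smoothly with depth. The losses inside the horizon can then be extrapolated to the output, and the deviation becomes much smaller.

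Write
$$\alpha=\frac hT,\qquad \delta=1-\alpha,\qquad N=\frac{\log T}{\log(2T/h)}.$$
Our contributions are as follows. The angle bounds apply when the true gradient is bounded away from zero.

- We prove the bound $O(\delta^3)$ for nonlinear blocks, including ReLU blocks, at every depth and horizon. We also give the leading term with remainder $O(\delta^4)$ (Theorem 3.1).
- We combine $r+1$ losses inside the horizon to obtain $1-\cos^2\theta=O(\delta^{2r+3}+\delta^2/T)$ during the training of smooth networks (Theorem 4.1).
- For analytic networks we obtain $1-\cos^2\theta\le e^{-\Omega(N)}$ during training, and the iterates follow those of BP (Theorem 4.2). In the limit $T\to\infty$ of [1], the deviation is zero for every $\alpha>0$.
- We prove matching lower bounds for all horizon-$h$ rules, already on the linear networks of [1] (Theorem 5.1).

Section 2 discusses earlier work. Section 3 recalls the framework and extends the cubic law. Section 4 gives the reweighted rules, Section 5 their optimality, and Section 6 the limitations. The proofs are in the appendices.

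## 2 Literature Review

Overlapping local losses were used in LoCo [3] and in interlocking back-propagation [4] before the MPC formulation of [1]. Ren and Li later reduced the bias of local gradients with corrections computed by BP [5]. Other analyses give convergence bounds with residual terms caused by locality [6, 7], or decompose the gap between local and global gradients [8]. For recurrent networks, the truncation error is controlled under exponential decay of gradients or Jacobians [9, 10]. Residual networks with branches of size $1/T$ have no such decay. To our knowledge, the cubic law of [1] is the best previous horizon rate in this setting.

Marion et al. [11] showed that training preserves regularity in depth. Chizat [12] showed that BP from i.i.d. weights follows a mean ODE, with error of order $T^{-1/2}$ at fixed width. Our Lemma B.1 is a version of this stochastic approximation argument. We apply it to truncated dynamics whose coefficients may grow with $T$.

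Our other tools are classical. Richardson extrapolation is discussed in a learning context by Bach [13]. The balance between accuracy and noise in analytic continuation is studied in [14, 15]. The logarithmic map from a disc into a strip appears in [15, 16]. The lower bounds use Le Cam's two-point method [17]. What is new here is the construction of extrapolated horizon losses, the proof that training with them preserves the regularity they need, and the optimal horizon rates.

## 3 The MPC Framework for Nonlinear Networks

### 3.1 Horizon Gradients

Consider the network and objective
$$x(t+1)=x(t)+\tfrac1T F_t(x(t),u(t)),\quad 0\le t<T,\qquad J(u)=L(x(T)).\tag{1}$$
The state $x(t)$ contains the whole batch. We write $|\cdot|$ for the Euclidean or Frobenius norm. The model of [1] is the case $x(0)=I$, $F_t(x,u)=ux$ and $L(x)=\frac12|x-\Phi|^2$.

Let $A_t=\partial_xF_t$ and $B_t=\partial_uF_t$ along the forward pass. For ReLU blocks these are the matrices selected by automatic differentiation. Put $R_{t,t}=I$ and $R_{k,t}=(I+A_{k-1}/T)\cdots(I+A_t/T)$. For $t<k\le T$ define
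$$G(t,k)=T\,\nabla_{u(t)}L(x(k))=B_t^\top R_{k,t+1}^\top\nabla L(x(k)).\tag{2}$$
Up to the common factor $T$, the MPC gradient of [1] is
$$g_h(t)=G(t,\min(t+h,T)).$$
Thus $g_1$ is FF in the sense of [1], and $g_T$ is BP.

For an update $g=(g(t))_{t<T}$ let $\|g\|^2=\frac1T\sum_t|g(t)|^2$. Its angle $\theta(g)$ with $g_T\neq0$ satisfies
$$1-\cos^2\theta(g)=\sin^2\theta(g)=\min_{\kappa\in\mathbb R}\frac{\|\kappa g-g_T\|^2}{\|g_T\|^2}\le\frac{\|g-g_T\|^2}{\|g_T\|^2},\tag{3}$$
with the convention $\sin\theta(0)=1$. Our upper bounds control $\|g-g_T\|$, and hence both the angle and the length.

### 3.2 The Cubic Law at Finite Depth

Define
$$q_k=T\big(\nabla L(x(k+1))-\nabla L(x(k))\big)+A_k^\top\nabla L(x(k+1)).$$

**Theorem 3.1 (Gradient Deviation in Nonlinear Networks).** *Suppose that $|F_t|$, $\|A_t\|_{\rm op}$, $\|B_t\|_{\rm op}$ and $|\nabla L|$ are at most $M$ along the forward pass, and that $\nabla L$ is $M$-Lipschitz there. Then, for all $1\le h\le T$,*
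$$\|g_h-g_T\|^2\le4M^6e^{2M}\delta^3.$$
*If also $\|g_T\|\ge\gamma>0$, then*
$$\sin^2\theta(g_h)=\frac1{T\|g_T\|^2}\sum_{t<T-h}\Big|B_t^\top R_{T,0}^\top\,\frac1T\sum_{k=t+h}^{T-1}q_k\Big|^2+O(\delta^4),\tag{4}$$
*where the implied constant depends only on $M$ and $\gamma$.*

The proof is in Appendix A. The exponent arises because a fraction $\delta$ of the blocks is truncated, and each truncated block has error $O(\delta)$.

**Remark 3.2.** Take the linear model with $u(t)=\psi(t/T)$ and $\psi$ continuous. Let $X'=\psi X$, $X(0)=I$, and suppose $W=X(1)\ne\Phi$. Here $q_k=u(k)x(k)+u(k)^\top(x(k+1)-\Phi)$, so (4) gives
$$\lim_{\alpha\to1}\lim_{T\to\infty}\frac{\sin^2\theta(g_h)}{(1-\alpha)^3}=\frac{\big|W^\top\big(\psi(1)W+\psi(1)^\top(W-\Phi)\big)\big|^2}{3\int_0^1\big|X(s)^{-\top}W^\top(W-\Phi)X(s)^\top\big|^2ds}.$$
This identifies both constants in the formal theorem of [1] for such weights. Their positivity, which is asserted there, needs a nondegeneracy assumption: it fails when $\psi(1)=0$.

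## 4 Extrapolated Horizon Losses

### 4.1 Weighted Loss Splitting and Training Setup

The horizon loss of [1] is the sum of the increments $l_k=L(x(k+1))-L(x(k))$ inside the horizon. We give these increments scalar weights. Choose nodes $t<k_j\le\min(t+h,T)$ and coefficients $c_j$, and put $w_{t,k}=\sum_{j:k_j>k}c_j$. Then
$$T\,\nabla_{u(t)}\sum_{k=t}^{\min(t+h,T)-1}w_{t,k}\,l_k=\sum_jc_j\,G(t,k_j).$$
This update takes one backward pass through at most $h$ blocks. Its memory use is $O(h)$, as in [1].

For the rest of this section $F_t=F$. We assume that for every $b$ there is $C_b$ such that
$$|F(x,u)|\le C_b(1+|x|)\qquad\text{whenever }|u|\le b.$$
Fix a number of steps $K\ge0$, a learning rate $\eta>0$, and batches with inputs $x^\tau(0)$ and losses $L^\tau$, for $0\le\tau\le K$. Training with a rule $g$ means
$$u^0(t)=\psi(t/T)+\xi_t,\qquad u^{\tau+1}=u^\tau-\eta\,g^\tau,\tag{5}$$
where the $\xi_t$ are i.i.d. with $|\xi_t|\le M$. Both $g^\tau$ and the true gradient $g_T^\tau$ are evaluated at $u^\tau$ on batch $\tau$. The choice $\psi=0$ is ordinary i.i.d. initialization. The choice $K=0$ is the single gradient evaluation studied in [1].

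Let $\Omega_\rho=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<\rho\}$. We use one of two assumptions.

- **(S$_r$)** $F$ and the $L^\tau$ are $C^{r+2}$. The map $\psi$ is $C^r$, with derivatives of order $0,\dots,r$ bounded by $M$.
- **(A)** $F$ and the $L^\tau$ are real analytic. For some $\rho>0$, the map $\psi$ extends holomorphically to $\Omega_\rho$ with bound $M$.

Assumption (A) covers linear blocks, perceptrons with tanh, softplus or GELU activation, and softmax attention, with quadratic or cross-entropy loss. The realized weights need not be regular in $t$.

Constants $c,C>0$ may depend on $F$, the batches, $\eta$, $K$, $M$, and $r$ or $\rho$. They do not depend on $T$ or $h$, nor in any other way on $\psi$ or the law of $\xi_t$.

### 4.2 Higher-Order Laws for Smooth Networks

Let $d_t=\max(T-h-t,0)$ be the number of blocks beyond the horizon of block $t$. When $r(T-h)<h$, define
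$$g(t)=\sum_{j=1}^{r+1}(-1)^{j-1}\binom{r+1}{j}\,G(t,T-jd_t).\tag{6}$$
If $d_t>0$, the nodes lie between $t+h-rd_t>t$ and $t+h$. If $d_t=0$, then $g(t)=g_T(t)$. The case $r=0$ is $g_h$.

**Theorem 4.1 (Gradient Deviation of Order $2r+3$).** *Assume (S$_r$) with $r\ge1$, and let $r(T-h)<h\le T$. Training with (6) satisfies*
$$\mathbb E\max_{\tau\le K}\|g^\tau-g_T^\tau\|^2\le C\Big(\delta^{2r+3}+\frac{\delta^2}{T}\Big).$$

The second term disappears as $T\to\infty$. For example, let each truncated block differentiate $2L(x(t+h))-L(x(2(t+h)-T))$ in place of $L(x(t+h))$. The cubic law then becomes a quintic law.

### 4.3 Vanishing Deviation for Analytic Networks

Rule (6) needs a horizon longer than $T/2$. The next rule is defined for every horizon. Given $\lambda\ge1$ and an integer $p\ge1$, put
$$\zeta_j=\frac{\alpha j}{p},\qquad c_j=\prod_{1\le i\le p,\ i\ne j}\frac{e^{-\lambda}-e^{-\lambda\zeta_i}}{e^{-\lambda\zeta_j}-e^{-\lambda\zeta_i}},\qquad 1\le j\le p,$$
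and define
$$g(t)=\sum_{j=1}^pc_j\,G\big(t,\ t+\lceil\zeta_j(T-t)\rceil\big).\tag{7}$$
All nodes lie in the horizon. The $c_j$ are Lagrange interpolation weights, so they sum to one. The rule equals FF when $h=1$ and BP when $h=T$.

**Theorem 4.2 (Vanishing Gradient Deviation).** *Assume (A). There are constants $\lambda_0,c_0,c,C>0$ such that the following holds whenever $N\ge C$. Train with (7), using $\lambda=\lambda_0$ and $p=\lfloor c_0N\rfloor$. Let $u^\tau_{\rm BP}$ be the BP iterates from the same initialization. With probability at least $1-Ce^{-cT^{1/3}}$,*
$$\max_{\tau\le K}\max_{t<T}\Big(|g^\tau(t)-g_T^\tau(t)|+|u^\tau(t)-u^\tau_{\rm BP}(t)|\Big)\le Ce^{-cN}.$$
*The choice $\lambda=\log\log N$, $p=\lfloor N/\log N\rfloor$, which depends only on $T$ and $h$, gives the same conclusion with the bound $C\exp(-N/(3\log^2N))$.*

At any fixed ratio $h/T>0$, the first bound is a negative power of $T$. Both bounds tend to zero whenever $h=T^{1-o(1)}$, for example when $h=\lceil T/\log T\rceil$.

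The main difficulty is that each update changes the function that must be extrapolated at the next step. A node at $\min(t+h,T)$ would introduce a kink in depth and destroy analyticity. The nodes in (7) lie at fixed fractions of the *remaining* depth. With this choice the limiting dynamics stays analytic on a domain independent of $p$ and $\alpha$. Both theorems are proved in Appendix B.

**Remark 4.3.** The unweighted rule does not achieve these rates. Take the scalar linear model with $\Phi=2$, $u^0=0$ and $\eta=1/2$. After one step all weights equal $1/2$, and $G(t,k)=f(k/T)+O(1/T)$ with $f(\sigma)=e^\sigma-2e^{\sigma/2}$. Hence $g_T$ tends to the nonzero constant $f(1)$, while $g_h$ tends to the nonconstant function $s\mapsto f(\min(s+\alpha,1))$. The limit of $\sin^2\theta(g_h)$ is therefore positive for every $\alpha<1$. By Remark 3.2 it has exact order $\delta^3$. Under (7) the limit is zero for every $\alpha>0$.

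## 5 Optimality of the Horizon Laws

A *horizon-$h$ rule* computes $g(t)$ as a measurable function of
$$t,\qquad x(t),\qquad u(t),\dots,u(\min(t+h,T)-1),$$
and of a random seed independent of the weights. It may depend on $T,h,F$ and $L$. Apart from the seed, these are the arguments of the horizon loss in [1]. The class thus contains every choice of trajectory loss, as well as (6) and (7).

We test such rules on the $2\times2$ linear model with
$$\Phi=2I,\qquad u(t)=v_tE,\qquad E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad v_t=\psi(t/T)+\xi_t\in[-1,1],\tag{8}$$
where $\psi$ and $\xi_t$ are now scalar. Gradients are taken with respect to the full matrix $u(t)$. On this family $2\le\|g_T\|^2\le128$, so the lower bounds are not caused by a small gradient. Let $\varphi$ be the density $2\cos^2(\pi y)$ on $[-\frac12,\frac12]$.

**Theorem 5.1 (Lower Bounds for All Horizon Rules).** *There are constants $c>0$ and $c_r>0$, the latter depending only on $r$, such that the following holds on (8) for all $1\le h<T$ and every horizon-$h$ rule $g$.*

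1. *For each $r\ge0$ there is a $C^r$ function $\psi$, with derivatives of order $0,\dots,r$ bounded by $1$, such that $\xi_t=0$ gives $\mathbb E\sin^2\theta(g)\ge c_r\delta^{2r+3}$.*
2. *If $\psi=0$ and $\xi_t\sim\varphi$, then $\mathbb E\sin^2\theta(g)\ge c\,\delta^2/T$.*
3. *There is a polynomial $\psi$, bounded by $\frac12$ on $\Omega_1$, such that $\xi_t\sim\varphi$ gives $\mathbb E\sin^2\theta(g)\ge c\,2^{-10N}$.*

The proof is in Appendix C. Together with the upper bounds, it gives the following minimax rates.

| Class | Horizons $h<T$ | Optimal $\mathbb E[1-\cos^2\theta]$ | Attained by |
|---|---|---|---|
| Bounded weights | all | $\Theta(\delta^3)$ | $g_h$ |
| (S$_r$) | $h>rT/(r+1)$ | $\Theta(\delta^{2r+3}+\delta^2/T)$ | (6) |
| (A) | $N$ large | $e^{-\Theta(N)}$ | (7) |

In particular, the deviation can be made to vanish uniformly over the analytic class if and only if $h=T^{1-o(1)}$.

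## 6 Discussion

The cubic law holds for nonlinear networks and is optimal for arbitrary bounded weights. For smooth networks trained from i.i.d. weights, it comes from giving all loss increments the same weight. With other weights and analytic blocks, a vanishing fraction of the network is enough to recover BP. These results have three limitations.

First, the constants in Section 4 depend on the width and on the number of steps. We do not claim uniformity over unbounded training time. The constants in the exponents of Theorem 4.2 and Theorem 5.1(3) are not matched.

Second, the faster rates need smooth blocks, so ReLU networks are covered only by Theorem 3.1. The coefficients in (7) can also be large; we bound their absolute sum by $T^{1/4}$. We have not tested whether this rule is useful at practical depths.

Third, the lower bounds are worst-case statements over each class, for rules that read only the current state and the horizon. They do not apply to checkpointing [18] or to BP corrections [5], which read the whole network.

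## Appendix A: Proof of Theorem 3.1

By (2),
$$G(t,k+1)-G(t,k)=\tfrac1TB_t^\top R_{k,t+1}^\top q_k,\qquad |q_k|\le2M^2,\qquad\|R_{k,t+1}\|_{\rm op}\le e^M.$$
Put $a=g_T-g_h$. Then $a(t)=0$ for $t\ge T-h$. For the other blocks,
$$a(t)=\frac1T\sum_{k=t+h}^{T-1}B_t^\top R_{k,t+1}^\top q_k,\qquad |a(t)|\le2M^3e^M\delta.\tag{9}$$
There are $\delta T$ such blocks, which proves the first claim.

For the indices in (9), write $R_{T,0}=R_{T,k}R_{k,t+1}R_{t+1,0}$. Each outer factor contains at most $\delta T$ blocks, so it is within $e^{M\delta}-1$ of the identity. Replacing $R_{k,t+1}$ by $R_{T,0}$ therefore changes $a(t)$ by $O(\delta^2)$ and $\|a\|^2$ by $O(\delta^4)$.

Since $|g_T(t)|\le M^2e^M$, we also have $\langle a,g_T\rangle=O(\delta^2)$ and $\|g_h\|^2=\|g_T\|^2+O(\delta^2)$. For $\delta$ below a constant depending on $M$ and $\gamma$, it follows that
$$\sin^2\theta(g_h)=\frac{\|a\|^2-\langle a,g_T\rangle^2/\|g_T\|^2}{\|g_h\|^2}=\frac{\|a\|^2}{\|g_T\|^2}+O(\delta^4).$$
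This gives (4). For larger $\delta$, (4) holds because its left side and its main term are bounded. $\square$

## Appendix B: Proofs of Theorems 4.1 and 4.2

### B.1 Notation and Lemmas

We first fix one batch. Define
$$H((x,y),u)=\big(F(x,u),\ \partial_xF(x,u)\,y\big),\qquad Q(x,y)=y^\top\nabla L(x).$$
The pair $z(k)=(x(k),R_{k,0})$ satisfies $z(k+1)=z(k)+\frac1TH(z(k),u(k))$.

A *profile* is a deterministic, bounded, measurable map $U(s,\xi)$ into parameter space that is Lipschitz in $s\in[0,1]$, uniformly in $\xi$. Its mean trajectory $Z=(X,Y)$ solves
$$Z'(s)=\mathbb E_\xi H(Z(s),U(s,\xi)),\qquad Z(0)=(x(0),I).$$
The growth assumption bounds $X$. The linear equations for $Y$ and $Y^{-1}$ then bound these matrices. Define
$$\Gamma_U(s,\sigma,\xi)=\partial_uF(X(s),U(s,\xi))^\top\,Y(s)^{-\top}Q(Z(\sigma)),$$
$$\mu_k=\frac1T\sum_{t<k}\Big[H\big(Z(t/T),U(t/T,\xi_t)\big)-Z'(t/T)\Big],\qquad\nu=\frac1T+\max_{k\le T}|\mu_k|.$$
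The bracketed terms are independent, centered and bounded. Doob's inequality, and Hoeffding's inequality with a union bound over $k$ and the coordinates, give
$$\mathbb E\nu^2\le\frac CT,\qquad\mathbb E\max_{T-i\le k\le T}|\mu_T-\mu_k|^2\le\frac{Ci}{T^2},\qquad\mathbb P(\nu>T^{-1/3})\le Ce^{-cT^{1/3}}.\tag{10}$$
These constants depend on $U$ only through its bound.

**Lemma B.1.** *Let $F,L\in C^2$. Let $U$ have bound and Lipschitz constant at most $b$. Let $u(t)$ be any parameters with $|u(t)|\le b$, possibly depending on all the $\xi_t$. Put*
$$e=\max_t|u(t)-U(t/T,\xi_t)|,\qquad \Delta_k=z(k)-Z(k/T).$$
*Then, with $C$ depending on $b$,*
$$|\Delta_k|\le C(e+\nu),\qquad|\Delta_T-\Delta_k|\le C\,\tfrac{T-k}{T}(e+\nu)+|\mu_T-\mu_k|.\tag{11}$$
*Moreover, for $t<k$ and $\sigma\in[0,1]$ with $|\sigma-k/T|\le1/T$,*
$$|G(t,k)-\Gamma_U(t/T,\sigma,\xi_t)|\le C(e+\nu).\tag{12}$$

**Lemma B.2.** *Let $F,L$ be real analytic. For all $b,\varrho>0$ there are $b'$ and $0<\varrho'\le\min(1,\varrho)$ with the following property. If $U$ extends holomorphically in $s$ to $\Omega_\varrho$ with bound $b$, then $\Gamma_U$ extends holomorphically in $(s,\sigma)$ to $\Omega_{\varrho'}^2$ with bound $b'$.*

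**Lemma B.3.** *Put $\Lambda=(2e^{\lambda+1}/\alpha)^p$ and $\varepsilon=2e^\lambda\exp(-pe^{-\lambda}/2)$. The coefficients in (7) satisfy $\sum_j|c_j|\le\Lambda$. Every bounded holomorphic vector-valued function $f$ on $\Omega_{2/\lambda}$ satisfies*
$$\Big|f(1)-\sum_jc_jf(\zeta_j)\Big|\le\varepsilon\sup|f|.$$

We deduce the theorems first and prove the lemmas in Section B.4.

### B.2 Proof of Theorem 4.1

**Regularity of the limit.** Define the profiles of limiting BP training by
$$U^0(s,\xi)=\psi(s)+\xi,\qquad U^{\tau+1}(s,\xi)=U^\tau(s,\xi)-\eta\,\Gamma^\tau(s,1,\xi),$$
where $\Gamma^\tau=\Gamma_{U^\tau}$ uses batch $\tau$.

Suppose $U^\tau$ has $r$ continuous $s$-derivatives bounded by $C$. Then the mean vector field is $C^r$, so $Z$ and $Y^{-1}$ have $r+1$ continuous derivatives bounded by $C$. The same holds for $Q\circ Z$, because $Q\in C^{r+1}$. Hence $U^{\tau+1}$ again has $r$ bounded continuous $s$-derivatives, and $|\partial_\sigma^{r+1}\Gamma^\tau|\le C$. By induction this holds for all $\tau\le K$.

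**Comparison with the limit.** The coefficients in (6) have absolute sum below $2^{r+1}$. By induction and the growth assumption, the actual parameters and gradients are bounded by $C$ for $\tau\le K$. Let $e_\tau=\max_t|u^\tau(t)-U^\tau(t/T,\xi_t)|$, and let $\nu$ now denote the maximum over all steps.

For $f\in C^{r+1}[0,1]$ and $0\le\beta\le1/(r+1)$, the integral formula for finite differences gives
$$\Big|\sum_{j=0}^{r+1}(-1)^j\binom{r+1}jf(1-j\beta)\Big|\le\beta^{r+1}\sup|f^{(r+1)}|.\tag{13}$$
Apply this to $\Gamma^\tau(t/T,\cdot,\xi_t)$ with $\beta=d_t/T\le\delta$, and use (12). We obtain $e_{\tau+1}\le C(e_\tau+\nu+\delta^{r+1})$. Since $e_0=0$,
$$e_\tau\le C(\nu+\delta^{r+1}).\tag{14}$$

**The deviation.** The case $h=T$ is trivial. For bounded $T$ and $h<T$, the claim follows from $\delta^2/T\ge T^{-3}$. We may therefore take $T$ large, so that all $R_{t,0}$ have uniformly bounded inverses. Fix a step and omit its index. Then
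$$g_T(t)-g(t)=B_t^\top R_{t+1,0}^{-\top}\sum_{j=0}^{r+1}(-1)^j\binom{r+1}jQ\big(z(T-jd_t)\big).\tag{15}$$
All nodes lie in $\mathcal I=\{0\le k\le T:\ T-k\le(r+1)\delta T\}$. Let $\nu'$ be the maximum of $|\mu_T-\mu_k|$ over $k\in\mathcal I$ and all steps. By (10), $\mathbb E\nu'^2\le C\delta/T$.

Write $Z_k=Z(k/T)$ and $P_k=Q(Z_k+\Delta_k)-Q(Z_k)$. Then
$$\begin{aligned}P_k-P_T={}&\big[Q(Z_k+\Delta_k)-Q(Z_k+\Delta_T)\big]\\&+\big[Q(Z_k+\Delta_T)-Q(Z_k)-Q(Z_T+\Delta_T)+Q(Z_T)\big].\end{aligned}$$
Since $Q\in C^2$, (11) gives, for $k\in\mathcal I$,
$$|P_k-P_T|\le C|\Delta_k-\Delta_T|+C\delta|\Delta_T|\le C\big(\delta(e+\nu)+\nu'\big).$$

In (15), substitute $Q(z(k))=Q(Z_k)+P_T+(P_k-P_T)$. The first part is bounded by (13). The second cancels because the coefficients sum to zero. With (14), this gives
$$|g_T(t)-g(t)|\le C(\delta^{r+1}+\delta\nu+\nu').$$
The left side vanishes for all but $\delta T$ blocks. Hence
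$$\mathbb E\max_\tau\|g^\tau-g_T^\tau\|^2\le C\delta\big(\delta^{2r+2}+\delta^2/T+\delta/T\big),$$
which is the claim. $\square$

### B.3 Proof of Theorem 4.2

All constants in this proof are independent of $\lambda$, $p$ and $\alpha$.

Set $b_0=2M$ and $\rho_0=\rho$. Given $(b_\tau,\rho_\tau)$, take $(b'_\tau,\rho'_\tau)$ from Lemma B.2 for batch $\tau$, and put
$$b_{\tau+1}=b_\tau+2\eta b'_\tau,\qquad\rho_{\tau+1}=\rho'_\tau/2.$$
Let $\lambda_0=8/\rho'_K$. We first consider any $\lambda$ and $p$ with
$$\lambda\ge\lambda_0,\qquad\varepsilon\le1,\qquad4(K+1)(2\lambda+3)p\le N.\tag{16}$$

**The limiting dynamics stays analytic.** Define $V^0(s,\xi)=\psi(s)+\xi$, $\Gamma^\tau=\Gamma_{V^\tau}$, and
$$\widehat\Gamma^\tau(s,\xi)=\sum_jc_j\,\Gamma^\tau\big(s,\ s+\zeta_j(1-s),\ \xi\big),\qquad V^{\tau+1}=V^\tau-\eta\,\widehat\Gamma^\tau.$$
We claim that $V^\tau$ is holomorphic on $\Omega_{\rho_\tau}$ with bound $b_\tau$. This holds for $\tau=0$. If it holds for $\tau$, then $\Gamma^\tau$ is holomorphic on $\Omega_{\rho'_\tau}^2$ with bound $b'_\tau$.

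Take $s\in\Omega_{\rho_{\tau+1}}$ and $\zeta\in\Omega_{2/\lambda}$, with nearest points $\bar s,\bar\zeta\in[0,1]$. Then
$$s+\zeta(1-s)-\big[\bar s+\bar\zeta(1-\bar s)\big]=(1-\bar\zeta)(s-\bar s)+(\zeta-\bar\zeta)(1-s).$$
The bracket lies in $[0,1]$. The right side has modulus less than $\rho'_\tau/2+4/\lambda\le\rho'_\tau$. Lemma B.3 therefore applies to $\zeta\mapsto\Gamma^\tau(s,s+\zeta(1-s),\xi)$ and gives
$$|\widehat\Gamma^\tau(s,\xi)-\Gamma^\tau(s,1,\xi)|\le\varepsilon b'_\tau\qquad\text{for all }s\in\Omega_{\rho_{\tau+1}}.\tag{17}$$
In particular, $\widehat\Gamma^\tau$ is holomorphic there with bound $2b'_\tau$. This proves the claim for $\tau+1$. By Cauchy's estimate, $V^\tau$ is $(b_\tau/\rho_\tau)$-Lipschitz on $[0,1]$.

**Amplification of the finite-depth noise.** The profiles $V^\tau$ are deterministic and uniformly bounded. Let $\nu$ be the maximum of their fluctuation terms over $\tau\le K$. By (10), $\nu\le T^{-1/3}$ with the stated probability. We work on this event.

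Put $e_\tau=\max_t|u^\tau(t)-V^\tau(t/T,\xi_t)|$. As long as $e_\tau\le1$, (12) and Lemma B.3 give
$$|g^\tau(t)-\widehat\Gamma^\tau(t/T,\xi_t)|\le C_1\Lambda(e_\tau+\nu).\tag{18}$$
Since $\Lambda\ge1$, it follows that $e_{\tau+1}+\nu\le(1+\eta C_1)\Lambda(e_\tau+\nu)$.

We have $\log\Lambda\le p(2\lambda+3)\log(2/\alpha)$, so (16) gives $\Lambda^{K+1}\le T^{1/4}$. Starting from $e_0=0$, induction shows that
$$\Lambda(e_\tau+\nu)\le(1+\eta C_1)^K\,T^{-1/12}\qquad(\tau\le K).$$
The condition $e_\tau\le1$ is maintained because $T\ge2^N$ is large. Combining (17), (18) and (12) with $k=T$ yields
$$\max_{\tau,t}|g^\tau(t)-g_T^\tau(t)|\le C(\varepsilon+T^{-1/12}).\tag{19}$$

**Comparison with BP.** On bounded parameter sets, the discrete Gronwall inequality shows that $x(k)$ and $R_{k,t}$ are Lipschitz in $u$ for the norm $\max_t|u(t)|$, uniformly in $T$. By (2), so is $g_T(t)$. Both sequences of iterates are bounded. Thus $a_\tau=\max_t|u^\tau(t)-u^\tau_{\rm BP}(t)|$ satisfies
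$$a_0=0,\qquad a_{\tau+1}\le Ca_\tau+C(\varepsilon+T^{-1/12}).$$
Hence $a_\tau$ also obeys the bound in (19).

**Choice of parameters.** Note that $T^{-1/12}\le2^{-N/12}$. Take $\lambda=\lambda_0$ and $p=\lfloor c_0N\rfloor$, with $c_0=1/(4(K+1)(2\lambda_0+3))$. Then $\varepsilon\le Ce^{-cN}$, and (16) holds for large $N$.

For $\lambda=\log\log N$ and $p=\lfloor N/\log N\rfloor$, we have
$$\varepsilon=2\log N\,\exp\Big(-\frac{\lfloor N/\log N\rfloor}{2\log N}\Big)\le\exp\Big(-\frac N{3\log^2N}\Big)$$
for large $N$, and (16) again holds. $\square$

### B.4 Proofs of the Lemmas

**Proof of Lemma B.1.** The growth assumption bounds $x(k)$, and hence $A_k$ and all $R_{k,t}$. So $z$ and $Z$ stay in a ball determined by $b$. The map $H$ is Lipschitz on bounded sets, and therefore $Z'$ is Lipschitz. Subtracting the increments of $Z$ from those of $z$ gives
$$\big|\Delta_{k+1}-\Delta_k-(\mu_{k+1}-\mu_k)\big|\le\frac CT\Big(|\Delta_k|+e+\frac1T\Big).$$
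Summing from $0$ and applying the discrete Gronwall inequality proves the first bound in (11). Summing from $k$ to $T-1$ proves the second.

The identity $R_{k,t+1}R_{t+1,0}=R_{k,0}$ now gives
$$R_{k,t+1}Y(t/T)=Y(\sigma)+O(e+\nu).$$
Multiply by $Y(t/T)^{-1}$ and substitute into (2). Since $\partial_uF$ and $\nabla L$ are Lipschitz on bounded sets, (12) follows. $\square$

**Proof of Lemma B.2.** For $s\in[0,1]$, the pairs $(X(s),U(s,\xi))$ lie in a real compact set determined by $b$. For some $\beta>0$, the maps $F$ and $L$ extend holomorphically to the complex $2\beta$-neighborhood of this set. We may assume that they and their first derivatives are bounded there by some $M_1\ge1$.

By Cauchy's estimate, $U$ is $(2b/\varrho)$-Lipschitz on $\Omega_{\varrho/2}$. Put
$$\varrho'=\min\big(1,\ \varrho/2,\ \beta\varrho/(2b),\ \beta/M_1\big).$$
For each $s_0\in[0,1]$, the field $\mathbb E_\xi F(x,U(s,\xi))$ is holomorphic on $|s-s_0|<\varrho'$, $|x-X(s_0)|<\beta$. It is bounded by $M_1$ and Lipschitz in $x$ there. Picard iteration gives a holomorphic solution through $X(s_0)$ on $|s-s_0|<\varrho'$ that stays in this ball.

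These local solutions agree with $X$ on $[0,1]$. By the identity theorem they agree on overlaps, and so they extend $X$ to $\Omega_{\varrho'}$. The matrices $Y$ and $Y^{-1}$ solve linear equations with bounded holomorphic coefficients on this convex domain. They therefore extend with uniform bounds. The formula for $\Gamma_U$ gives the claim. $\square$

**Proof of Lemma B.3.** By the mean value theorem, each numerator in $c_j$ has modulus at most $\lambda$. The corresponding denominator has modulus at least $\lambda e^{-\lambda}\alpha|i-j|/p$. Hence
$$\sum_j|c_j|\le\Big(\frac{e^\lambda p}\alpha\Big)^{p-1}\sum_{j=1}^p\frac1{(j-1)!\,(p-j)!}=\Big(\frac{2e^\lambda}\alpha\Big)^{p-1}\frac{p^p}{p!}\le\Lambda.$$

Let $\chi(w)=-\lambda^{-1}\log(1-w)$, $w_j=1-e^{-\lambda\zeta_j}$, $w_*=1-e^{-\lambda}$ and $\beta=1-e^{-\lambda}/2$. For $|w|\le\beta$,
$$-\frac{\log2}\lambda\le\operatorname{Re}\chi(w)\le1+\frac{\log2}\lambda,\qquad|\operatorname{Im}\chi(w)|\le\frac\pi{2\lambda}.$$
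Since $(\log2)^2+\pi^2/4<4$, we have $\chi(w)\in\Omega_{2/\lambda}$.

The $c_j$ are the Lagrange weights at $w_*$ for the nodes $w_j$. The residue theorem gives Hermite's remainder formula
$$f(1)-\sum_jc_jf(\zeta_j)=\frac1{2\pi i}\oint_{|w|=\beta}\frac{f(\chi(w))}{w-w_*}\prod_{j=1}^p\frac{w_*-w_j}{w-w_j}\,dw.$$
Because $0\le w_j\le w_*<\beta$, each factor of the product has modulus at most $w_*/\beta\le1-e^{-\lambda}/2$. Also $\beta/(\beta-w_*)\le2e^\lambda$. The error bound follows. $\square$

## Appendix C: Proof of Theorem 5.1

### C.1 Notation and Lemmas

On the family (8), put $S_t=\frac1T\sum_{i<t}v_i$. Since $E^2=0$, we have $x(t)=I+S_tE$ and
$$g_T(t)=\big(I+(S_T-S_{t+1})E^\top\big)\,(S_TE-I)\,\big(I+S_tE^\top\big).$$
Each factor has determinant $1$ and operator norm at most $2$. Hence $2\le|g_T(t)|^2\le128$. The first row of $g_T(t)$ is
$$(S_tS_T-1,\ S_T).\tag{20}$$
Let $D_t=\min_\kappa|\kappa g(t)-g_T(t)|$. By (3),
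$$\sin^2\theta(g)\ge\frac1{128\,T}\sum_tD_t^2.\tag{21}$$
We call $(S_t,v_t,\dots,v_{\min(t+h,T)-1})$ the *observation* of block $t$. Together with the seed, it determines $g(t)$.

**Lemma C.1.** *If two networks in (8) give block $t$ the same observation and the same seed, then $D_t^2+D_t'^2\ge(S_T-S_T')^2/10$.*

**Lemma C.2.** *Let $\omega$ be a finite vector with independent coordinates of density $\varphi$. Let $(v_i)$ be a linear function of $\omega$, with $|v_i|\le1$ on its support. Suppose that translating $\omega$ by a fixed vector $b$ with $|b|\le1/7$ preserves the observation of block $t$ and changes $S_T$ by $\Delta$. Then $\mathbb ED_t^2\ge\Delta^2/40$.*

### C.2 Proof of the Theorem

Let $m=\lceil(T-h)/2\rceil$ and $\beta=m/T\ge\delta/2$. Changing the last $m$ weights does not affect the observation of any block $t\le T-h-m$. There are at least $\delta T/2$ such blocks.

**Part 1.** Compare $\psi=0$ with
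$$\psi(s)=\frac{b_r}{\beta}\Big(s-1+\beta+\frac1T\Big)_+^{r+1},\qquad b_r=\frac1{2^{r+1}(r+1)!}.$$
On $[0,1]$ the expression in parentheses is at most $2\beta$. So the derivatives of order $0,\dots,r$ are bounded by $1$. Only the last $m$ weights are nonzero, and
$$S_T=\frac{b_r}{\beta T}\sum_{i=1}^m\Big(\frac iT\Big)^{r+1}\ge\frac{b_r\beta^{r+1}}{r+2}.$$
Apply Lemma C.1 to the blocks $t\le T-h-m$, use (21), and average over the seed. At least one of the two networks has $\mathbb E\sin^2\theta(g)\ge c_r\delta^{2r+3}$.

**Part 2.** Take $\omega=(\xi_i)$, and translate each of its last $m$ coordinates by $1/(7\sqrt m)$. Then $|b|=1/7$ and $\Delta^2=m/(49T^2)\ge\delta/(98T)$. Lemma C.2 for the blocks $t\le T-h-m$, together with (21), gives the claim.

**Part 3.** If $h>T/4$, then $T\le8^N$. Part 2 then gives the lower bound $cT^{-3}\ge c\,2^{-9N}$ with $\psi=0$.

Now let $h\le T/4$, so that $T\ge4$. Put $p=1+\lceil N\rceil$. Since $\log(2/\alpha)\le2\log(1/\alpha)$,
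$$\sqrt T\,\alpha^{p-1}\le1.\tag{22}$$
Let $\omega=(a_0,\dots,a_p,\xi_0,\dots,\xi_{T-1})$ have independent coordinates of density $\varphi$, and set
$$\psi(s)=\frac12\sum_{i=0}^pa_i\,(s/4)^i.$$
This polynomial is bounded by $\frac12$ on the disc $|s|\le2$, which contains $\Omega_1$.

Fix a block $t\le T/2$ and put $s_0=t/T$. We construct a translation that this block cannot observe. Let
$$\phi(s)=(s-s_0)^{p-1}(s-s_1),$$
where $s_1\in[0,s_0]$ is the average of the points $i/T$, $i<t$, with weights $(s_0-i/T)^{p-1}$. For $t=0$ take $s_1=0$. Then
$$\sum_{i<t}\phi(i/T)=0,\qquad(s-s_0)^p\le\phi(s)\le(s-s_0)^{p-1}\quad\text{for } s_0\le s\le1.\tag{23}$$
With $\epsilon=8^{-p-2}$, translate $\omega$ in two parts.

- Change $(a_i)$ so that $\psi$ increases by $\epsilon\phi$. The coefficients of $\phi$ have absolute sum at most $2^p$. This part therefore has norm at most $2\cdot4^p\cdot2^p\epsilon=1/32$.
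- Decrease $\xi_i$ by $\epsilon\phi(i/T)$ for $t\le i<t+h$. By (22) and (23), this part has norm at most $\epsilon\sqrt h\,\alpha^{p-1}\le1/64$.

The translation has norm below $1/7$. It preserves the weights in the horizon, and by (23) it preserves $S_t$.

At least $(T-3)/4\ge T/16$ indices $i<T$ satisfy $i-t\ge T/4$, and all of them lie beyond the horizon. Hence the change in $S_T$ is
$$\Delta=\frac\epsilon T\sum_{i=t+h}^{T-1}\phi(i/T)\ge\frac{\epsilon\,4^{-p}}{16}=32^{-p-2}.$$
Since $p\le N+2$, Lemma C.2 gives $\mathbb ED_t^2\ge2^{-10(N+4)}/40$.

The law of $\omega$ does not depend on $t$. We may therefore sum over $t\le T/2$ in (21), which gives $\mathbb E\sin^2\theta(g)\ge c\,2^{-10N}$. This expectation includes the average over $(a_i)$. Some fixed value of $(a_i)$ thus satisfies the same bound. $\square$

### C.3 Proofs of the Lemmas

**Proof of Lemma C.1.** The rule returns the same matrix $g(t)$ for both networks. Choose a unit vector $w$ orthogonal to its first row. Let $P$ be the $2\times2$ matrix whose rows are the vectors (20) of the two networks. Then $D_t^2+D_t'^2\ge|Pw|^2$.

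Since $S_t=S_t'$, we have $|\det P|=|S_T-S_T'|$. Also $|P|^2\le10$. Therefore
$$|Pw|^2\ge\sigma_{\min}(P)^2\ge\frac{(\det P)^2}{|P|^2}\ge\frac{(S_T-S_T')^2}{10}.\qquad\square$$

**Proof of Lemma C.2.** Let $\Pi$ be the density of $\omega$. The function $\sqrt\varphi$, extended by zero, is Lipschitz. It satisfies $\int((\sqrt\varphi)')^2=\pi^2$ and $\int\sqrt\varphi\,(\sqrt\varphi)'=0$. Hence
$$\big\|\sqrt{\Pi(\cdot+b)}-\sqrt\Pi\big\|_{L^2}\le\big\|b\cdot\nabla\sqrt\Pi\big\|_{L^2}=\pi|b|.$$
By the Cauchy–Schwarz inequality, $\|\Pi(\cdot+b)-\Pi\|_{L^1}\le2\pi|b|$. It follows that
$$\int\min\big(\Pi(\omega),\Pi(\omega+b)\big)\,d\omega\ge1-\frac\pi7>\frac12.$$

Fix the seed. Where this minimum is positive, both $\omega$ and $\omega+b$ define networks in (8), so Lemma C.1 applies. Thus
$$2\,\mathbb E_\omega D_t^2=\int\Big[D_t^2(\omega)\,\Pi(\omega)+D_t^2(\omega+b)\,\Pi(\omega+b)\Big]d\omega\ge\frac12\cdot\frac{\Delta^2}{10}.$$
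Averaging over the seed completes the proof. $\square$
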